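\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Span}{Span}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Ltwo}{\mathbb{L}_2(\omega)}
\newcommand{\EDPP}{\mathbb{E}_{\mathrm{DPP}}}
\newcommand{\ECVS}{\mathbb{E}_{\mathrm{CVS}}}
\newcommand{\fLS}{\hat f_{\mathrm{LS},\x}}
\newcommand{\fOKA}{\hat f_{\mathrm{OKA},\x}}
\newcommand{\ftELS}{\hat f_{\mathrm{tELS},M,\x}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Signal reconstruction with determinantal nodes:\\ a proof with one determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

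\begin{document}
\maketitle

\begin{abstract}
We consider the least-squares approximation of a function by kernel translates, with nodes drawn from a projection determinantal point process. Belhadji, Bardenet and Chainais bounded its mean square error in $L^2$ norm in terms of the spectrum of the kernel. We give a much shorter proof of their theorem. The target function and the kernel are placed in the same column of one determinant, whose square is then integrated in two different orders. The only property of the point process that we use is that its density integrates to one. The argument also removes a factor $2$, and the resulting constant is optimal. The same determinant yields short proofs of their bounds for kernel interpolation and for instance optimality under this process.
\end{abstract}

\noindent\textbf{Keywords:} determinantal point processes; least-squares approximation; reproducing kernel Hilbert spaces; superconvergence.

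\section{Introduction}

The quality of a reconstruction based on finitely many nodes depends on where the nodes lie. Random designs offer a way to place them on a general domain. Independent nodes are well understood \citep{CoMi17}, but they can cluster. Determinantal point processes (DPPs) discourage this by weighting each configuration with a squared determinant \citep{Mac75,HKPV06}. Their use in numerical integration goes back to \citet{ErZo60}.

\citet{BBC23}, henceforth BBC, studied such designs for functions in a reproducing kernel Hilbert space (RKHS). Their main result, Theorem~1 of their article, controls the mean square $L^2$ distance from a function to the span of the kernel translates at the nodes. It shows that smoother functions are approximated at a faster rate, which is known as superconvergence. Their proof builds quadrature weights from an inverse Gram matrix, expands the squared error, and evaluates each term with the mean, variance and covariance formulas of the Ermakov--Zolotukhin quadrature.

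This work replaces that calculation by an exchange of two integrals. We write a single determinant that depends on the nodes $\x$ and on one more point $y$. Integrating its square over $y$ gives an upper bound on the squared error times the density of the DPP. Integrating its square over $\x$ gives a squared distance to a fixed subspace, which Parseval's identity evaluates. The whole proof, with its prerequisites, is contained in Section~\ref{s:proof-ls}.

Section~\ref{s:setting} fixes the setting and reviews the earlier arguments. Section~\ref{s:results} states and proves the main theorem, together with the two other principal guarantees of BBC. Section~\ref{s:example} treats an example in which the main bound is attained, and Sections~\ref{s:discussion} and~\ref{s:conclusion} contain final comments.

\section{Sampling and reconstruction in RKHSs}\label{s:setting}

\subsection{Notation and assumptions}

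We keep the assumptions of BBC. The set $\X$ is a metric space with a finite Borel measure $\omega$ of full support. The kernel $k$ is real, symmetric, positive definite, bounded and continuous, and $\F$ is its RKHS. The operator
\[
\Sig g(y)=\langle k(\cdot,y),g\rangle_\omega
\]
on $\Ltwo$ has only positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. By Mercer's theorem in the form given by \citet{StSc12}, these are summable, the corresponding orthonormal basis $(e_m)$ of $\Ltwo$ can be chosen continuous, the functions $e_m^{\F}=\sqrt{\sigma_m}\,e_m$ form an orthonormal basis of $\F$, and $k(x,y)=\sum_m\sigma_me_m(x)e_m(y)$ at every point.

Fix $N\ge1$ and put $[N]=\{1,\dots,N\}$. We write $\x=(x_1,\dots,x_N)$ for a design and $\mathrm{d}\x$ for the measure $\omega^{\otimes N}$. Let $\E_M=\Span(e_1,\dots,e_M)$, and let $f_M$ be the orthogonal projection of $f\in\Ltwo$ onto $\E_M$. Two tails of the spectrum will appear:
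\[
r_{N+1}=\sum_{m>N}\sigma_m,\qquad \tau_{N+1}=\sum_{m>N}\sigma_m^2 .
\]

\subsection{Finite-dimensional approximations}

Let $\K(\x)=\Span(k(x_1,\cdot),\dots,k(x_N,\cdot))$. The \emph{least-squares approximation} $\fLS$ is the orthogonal projection of $f$ onto $\K(\x)$ in $\Ltwo$. The \emph{optimal kernel approximation} $\fOKA$ is the orthogonal projection onto the same space in $\F$.

When the matrix $(e_n(x_i))_{i,n\in[N]}$ is invertible, exactly one $p\in\E_N$ agrees with $f$ at the nodes. It is therefore the empirical least-squares fit in $\E_N$ for any positive weights. For $M\le N$, the \emph{truncated empirical least-squares approximation} is $\ftELS=p_M$.

\subsection{Determinantal designs}

The \emph{projection DPP} is the distribution on $\X^N$ with density
\begin{equation}\label{e:dpp}
\frac1{N!}\Big(\Det\big(e_n(x_i)\big)_{i,n\in[N]}\Big)^2
\end{equation}
with respect to $\mathrm{d}\x$. \emph{Continuous volume sampling} (CVS) has density proportional to $\Det(k(x_i,x_j))_{i,j\in[N]}$. The corresponding expectations are $\EDPP$ and $\ECVS$.

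\subsection{Existing results and proofs}\label{s:existing}

Theorem~1 of BBC states that every $f\in\F$ satisfies
\begin{equation}\label{e:bbc}
\EDPP\|f-\fLS\|_\omega^2\le 2\min_{M\le N}\Big(\|f-f_M\|_\omega^2+\tau_{N+1}\sum_{n\in[M]}\frac{\langle f,e_n\rangle_\omega^2}{\sigma_n^2}\Big).
\end{equation}
Its proof draws on three earlier works. \citet{ErZo60} computed the mean and the variance of the coefficients of the interpolant $p$. \citet{GBV19} reproved these formulas with Cramer's rule and the generalized Cauchy--Binet identity, and added a formula for the covariances. \citet[Proposition~2]{Bel21} showed that the associated quadrature weights are unchanged when the truncated kernel is reweighted. Theorem~3 of the latter article carries out the analogous error calculation in RKHS norm. We know of no other proof of \eqref{e:bbc} in the literature.

On a finite set, the closest counterparts of these moment formulas are due to \citet{DeWa17}; see \citet{Epp25} for their use in column subset selection. For CVS, the mean square interpolation error in RKHS norm was computed by \citet{BBC20}.

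\section{Theoretical guarantees}\label{s:results}

The statements come first, and their proofs are collected in Section~\ref{s:proofs}. None of the results of Section~\ref{s:existing} is assumed.

\subsection{The least-squares approximation}

\begin{theorem}\label{t:ls}
For every $f\in\Ltwo$ and every $g\in\E_N$,
\begin{equation}\label{e:main}
\EDPP\|f-\fLS\|_\omega^2\le\|f-\Sig g\|_\omega^2+\tau_{N+1}\|g\|_\omega^2 .
\end{equation}
In particular, \eqref{e:bbc} holds with $1$ in place of $2$.
\end{theorem}

The second assertion is the case $g=\sum_{n\in[M]}\sigma_n^{-1}\langle f,e_n\rangle_\omega e_n$, for which $\Sig g=f_M$. Optimizing over $g$ instead gives the rates of convergence.

\begin{corollary}\label{c:rates}
For every $f\in\Ltwo$,
\begin{equation}\label{e:ridge}
\EDPP\|f-\fLS\|_\omega^2\le\|f-f_N\|_\omega^2+\sum_{n\in[N]}\frac{\tau_{N+1}}{\sigma_n^2+\tau_{N+1}}\langle f,e_n\rangle_\omega^2 .
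\end{equation}
If $f=\Sig^{\theta}h$ with $h\in\Ltwo$ and $0\le\theta\le1$, the right-hand side is at most $\tau_{N+1}^{\theta}\|h\|_\omega^2$.
\end{corollary}

\begin{proof}
Write $\tau=\tau_{N+1}$, and take $\langle g,e_n\rangle_\omega=\sigma_n\langle f,e_n\rangle_\omega/(\sigma_n^2+\tau)$ for $n\in[N]$ in \eqref{e:main}. For the last claim, use $\sigma_n^{2\theta}\tau^{1-\theta}\le\sigma_n^2+\tau$ when $n\le N$, and $\sigma_n^{2\theta}\le\tau^\theta$ when $n>N$.
\end{proof}

The space $\F$ corresponds to $\theta=1/2$, and superconvergence to $\theta>1/2$. Since $\tau_{N+1}^{1/2}\le r_{N+1}$, Corollary~\ref{c:rates} contains the rates that BBC derive from \eqref{e:bbc}. This includes the rate $\mathcal{O}(N^{1/2-2s})$ for $f\in\F$ and $\sigma_m=m^{-2s}$.

\subsection{The optimal kernel approximation}

Let $Q_\x$ be the orthogonal projector of $\F$ onto $\K(\x)^\perp$, so that $f-\fOKA=Q_\x f$. For $J\subset\mathbb{N}^*$, put
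\[
Z(J)=\sum_{U\subset J,\ |U|=N}\ \prod_{j\in U}\sigma_j,
\qquad\text{and let}\qquad
\epsilon_m(N)=\sigma_m\frac{Z(\mathbb{N}^*\setminus\{m\})}{Z(\mathbb{N}^*)} .
\]

\begin{theorem}\label{t:oka}
For all $f\in\F$, $\x\in\X^N$ and $M\ge1$,
\begin{equation}\label{e:oka}
\|f-\fOKA\|_\omega^2\le\|f\|_\F^2\Big(\sum_{m\in[M]}\sigma_m\|Q_\x e_m^\F\|_\F^2+\sigma_{M+1}\Big).
\end{equation}
Moreover,
\begin{align}
\EDPP\|f-\fOKA\|_\omega^2&\le\|f\|_\F^2\min_{M\in[N]}\big(Mr_{N+1}+\sigma_{M+1}\big),\label{e:oka-dpp}\\
\ECVS\|f-\fOKA\|_\omega^2&\le\|f\|_\F^2\inf_{M\ge1}\Big(\sum_{m\in[M]}\epsilon_m(N)+\sigma_{M+1}\Big).\label{e:oka-cvs}
\end{align}
\end{theorem}

This is Theorem~2 of BBC, except that they have $4Mr_{N+1}$ in \eqref{e:oka-dpp}.

\subsection{The instance optimality property}

\begin{proposition}\label{p:iop}
For $f\in\F$ and $M\in[N]$,
\begin{equation}\label{e:iop}
\EDPP\|f-\ftELS\|_\omega^2\le\|f-f_M\|_\omega^2+M\|f-f_N\|_\omega^2\le(1+M)\|f-f_M\|_\omega^2 .
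\end{equation}
The first inequality is an equality if the density \eqref{e:dpp} is positive $\mathrm{d}\x$-almost everywhere.
\end{proposition}

BBC state this equality without the positivity condition. Section~\ref{s:example} shows that it can then fail, although their instance optimality bound is unaffected. The condition corresponds to the general position hypothesis of \citet{DeWa17}.

\subsection{Proofs}\label{s:proofs}

\subsubsection{Proof of Theorem~\ref{t:ls}}\label{s:proof-ls}

For square-integrable functions $v_1,\dots,v_N$ on $\X$, write
\[
[v_1,\dots,v_N](\x)=\frac{1}{\sqrt{N!}}\Det\big(v_n(x_i)\big)_{i,n\in[N]} .
\]
If the $v_n$ are orthonormal, expanding over permutations $\pi,\rho$ of $[N]$ gives
\begin{equation}\label{e:norm}
\int[v_1,\dots,v_N](\x)^2\dd\x=\frac1{N!}\sum_{\pi,\rho}\operatorname{sgn}(\pi\rho)\prod_{i\in[N]}\langle v_{\pi(i)},v_{\rho(i)}\rangle_\omega=1 .
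\end{equation}

Given a unit vector $u\in\E_N$, complete it to an orthonormal basis $u,u_2,\dots,u_N$ of $\E_N$, and set
\begin{equation}\label{e:D}
D_\x(h)=[h,u_2,\dots,u_N](\x)=\sum_{i\in[N]}c_i(\x)h(x_i).
\end{equation}
The last expression is the expansion along the first column, so the $c_i(\x)$ do not depend on $h$.

\begin{lemma}\label{l:D}
The density of the projection DPP is $D_\x(u)^2$, and every square-integrable $h$ satisfies
\begin{equation}\label{e:iso}
\int D_\x(h)^2\dd\x=\langle h,u\rangle_\omega^2+\sum_{m>N}\langle h,e_m\rangle_\omega^2 .
\end{equation}
\end{lemma}

\begin{proof}
An orthogonal change of basis in $\E_N$ multiplies the determinant in \eqref{e:dpp} by $\pm1$, which proves the first claim. Neither side of \eqref{e:iso} changes when a combination of $u_2,\dots,u_N$ is subtracted from $h$, so we may assume that $h$ is orthogonal to these functions. Both sides then equal $\|h\|_\omega^2$: the left by \eqref{e:norm} and homogeneity, and the right by Parseval's identity.
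\end{proof}

\begin{proof}[Proof of \eqref{e:main}]
Write $g=au$, where $a=\|g\|_\omega$ and $u\in\E_N$ is a unit vector. For $y\in\X$, consider the function
\[
h_y=f(y)\,u-a\,k(\cdot,y).
\]
By \eqref{e:D}, $D_\x(h_y)=D_\x(u)f(y)-a\sum_ic_i(\x)k(x_i,y)$. As a function of $y$, this is $D_\x(u)f$ minus an element of $\K(\x)$. Its norm is thus at least the distance from $D_\x(u)f$ to $\K(\x)$, that is,
\[
D_\x(u)^2\,\|f-\fLS\|_\omega^2\le\int D_\x(h_y)^2\dd\omega(y).
\]
Integrate over $\x$, exchange the integrals by Tonelli's theorem, and apply Lemma~\ref{l:D}:
\begin{align*}
\EDPP\|f-\fLS\|_\omega^2
&\le\int\Big(\langle h_y,u\rangle_\omega^2+\sum_{m>N}\langle h_y,e_m\rangle_\omega^2\Big)\dd\omega(y)\\
&=\int\Big(\big(f(y)-\Sig g(y)\big)^2+a^2\sum_{m>N}\sigma_m^2e_m(y)^2\Big)\dd\omega(y)\\
&=\|f-\Sig g\|_\omega^2+\tau_{N+1}\|g\|_\omega^2 .\qedhere
\end{align*}
\end{proof}

\subsubsection{Proof of Theorem~\ref{t:oka}}

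The deterministic step follows BBC. We have $\|Q_\x f\|_\omega^2=\sum_m\sigma_m\langle Q_\x f,e_m^\F\rangle_\F^2$. The terms with $m>M$ sum to at most $\sigma_{M+1}\|f\|_\F^2$. In each other term, move the self-adjoint operator $Q_\x$ onto $e_m^\F$ and use the Cauchy--Schwarz inequality. This gives \eqref{e:oka}.

For the DPP, let $m\in[N]$ and take $u=e_m$ in \eqref{e:D}. By the reproducing property, the function $\sum_ic_i(\x)k(x_i,\cdot)$ has coordinates $\sqrt{\sigma_j}D_\x(e_j)$ in the basis $(e_j^\F)$. These vanish for $j\in[N]\setminus\{m\}$. Since $Q_\x$ annihilates this function and has norm at most one,
\[
D_\x(e_m)^2\,\sigma_m\|Q_\x e_m^\F\|_\F^2
=\Big\|Q_\x\sum_{j>N}\sqrt{\sigma_j}D_\x(e_j)e_j^\F\Big\|_\F^2
\le\sum_{j>N}\sigma_jD_\x(e_j)^2 .
\]
Integrating with Lemma~\ref{l:D} gives $\EDPP\,\sigma_m\|Q_\x e_m^\F\|_\F^2\le r_{N+1}$. Together with \eqref{e:oka}, this proves \eqref{e:oka-dpp}.

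For CVS, we recover the formula of \citet{BBC20} by the base-times-height argument familiar from volume sampling \citep{DRVW06}. Compute the Gram determinant of $e_m^\F,k(x_1,\cdot),\dots,k(x_N,\cdot)$ in $\F$ in two ways. We may project $e_m^\F$ orthogonally to the translates, or project the translates orthogonally to the unit vector $e_m^\F$. Hence
\begin{equation}\label{e:gram}
\Det\big(k(x_i,x_l)\big)_{i,l}\;\|Q_\x e_m^\F\|_\F^2=\Det\Big(\sum_{j\ne m}\sigma_je_j(x_i)e_j(x_l)\Big)_{i,l}.
\end{equation}
For finite $J\subset\mathbb{N}^*$, the Cauchy--Binet formula reads
\[
\Det\Big(\sum_{j\in J}\sigma_je_j(x_i)e_j(x_l)\Big)_{i,l}
=N!\sum_{\substack{j_1<\dots<j_N\\ j_1,\dots,j_N\in J}}\sigma_{j_1}\cdots\sigma_{j_N}\,[e_{j_1},\dots,e_{j_N}](\x)^2 ,
\]
and it extends to infinite $J$ by taking pointwise limits. The terms are non-negative, so by \eqref{e:norm} the integral of this determinant is $N!\,Z(J)$. The choice $J=\mathbb{N}^*$ gives the normalizing constant of CVS, and $J=\mathbb{N}^*\setminus\{m\}$ gives the integral of \eqref{e:gram}. Therefore $\ECVS\,\sigma_m\|Q_\x e_m^\F\|_\F^2=\epsilon_m(N)$, and \eqref{e:oka-cvs} follows from \eqref{e:oka}. \qed

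\subsubsection{Proof of Proposition~\ref{p:iop}}

This is the classical Ermakov--Zolotukhin argument. Let $S$ be the set where the density \eqref{e:dpp} is positive. For $\x\in S$, the interpolant $p\in\E_N$ exists, and
\[
\|f-\ftELS\|_\omega^2=\|f-f_M\|_\omega^2+\sum_{m\in[M]}\langle p-f_N,e_m\rangle_\omega^2 .
\]
Take $u=e_m$ in \eqref{e:D}. Since $f=p$ at the nodes and $p-f_N\in\E_N$,
\[
D_\x(f-f_N)=D_\x(p-f_N)=\langle p-f_N,e_m\rangle_\omega\,D_\x(e_m).
\]
By Lemma~\ref{l:D},
\[
\EDPP\langle p-f_N,e_m\rangle_\omega^2=\int_SD_\x(f-f_N)^2\dd\x\le\|f-f_N\|_\omega^2,
\]
with equality if the complement of $S$ is negligible. Summing over $m\in[M]$ gives the first inequality in \eqref{e:iop}. The second holds because $\E_M\subset\E_N$. \qed

\section{An illustration}\label{s:example}

Fix $N$ and any positive, non-increasing, summable sequence $(\sigma_m)$. Let $\X$ be the disjoint union of $C=\{-1,1\}^{\mathbb{N}}$, with its uniform probability measure, and of $N-1$ isolated points of mass one. Let $e_1$ be the indicator of $C$, and let $e_2,\dots,e_N$ be the indicators of the isolated points. Let $(e_m)_{m>N}$ enumerate the non-constant Walsh functions on $C$, that is, the non-empty finite products of distinct coordinates, extended by zero. The series $k(x,y)=\sum_m\sigma_me_m(x)e_m(y)$ converges uniformly, and all the assumptions of Section~\ref{s:setting} hold.

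A sample of the DPP consists of the isolated points and one point $z\in C$. The translates at the isolated points are orthogonal to $e_1$ and to $k(z,\cdot)$. Moreover, $\langle e_1,k(z,\cdot)\rangle_\omega=\sigma_1$ and $\|k(z,\cdot)\|_\omega^2=\sigma_1^2+\tau_{N+1}$. For $f=e_1$, we thus have almost surely
\[
\|f-\fLS\|_\omega^2=\frac{\tau_{N+1}}{\sigma_1^2+\tau_{N+1}} ,
\]
so that \eqref{e:ridge} is an equality. The minimum in \eqref{e:bbc} is $\tau_{N+1}/\sigma_1^2$. Letting this ratio tend to zero shows that the factor $2$ there cannot be replaced by a constant smaller than $1$.

Now take $f=e_{N+1}$ and $M=N\ge2$. The interpolant is $p=f(z)e_1=\pm e_1$, so the left-hand side of \eqref{e:iop} is $2$, while the middle expression is $N+1$. The equality in Proposition~\ref{p:iop} therefore needs a hypothesis.

\section{Discussion and open questions}\label{s:discussion}

We first separate what is new from what is classical. Lemma~\ref{l:D} is the second moment computation of \citet{ErZo60} and \citet{GBV19}, written without a denominator. The simplification comes from two choices in how it is used. Aligning the basis of $\E_N$ with $g$ leaves one determinant in place of $N$ quadrature rules, so that no covariance arises. Placing $f(y)$ inside this determinant means that the squared error is never split or expanded, so that no mean has to be computed. The proof of Theorem~\ref{t:ls} also involves no auxiliary kernel and no matrix inverse, and hence needs no invertibility argument or invariance property of the weights.

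Next, the argument does not require an eigenspace. For the projection DPP of any $N$-dimensional subspace $V\subset\Ltwo$, the sum in \eqref{e:iso} becomes $\operatorname{dist}(h,V)^2$. The same lines then prove \eqref{e:main} for $g\in V$, with $\tau_{N+1}$ replaced by $\int\operatorname{dist}(k(\cdot,y),V)^2\dd\omega(y)$.

Finally, the experiments of BBC in Sobolev spaces suggest the rate $\sigma_{N+1}^2$ for very smooth targets, rather than $\tau_{N+1}$. By Section~\ref{s:example}, no improvement of \eqref{e:ridge} can hold for all kernels with a given spectrum. The kernel in that example depends on $N$, however, and it would be interesting to know which conditions on the eigenfunctions of a fixed kernel give the faster rate.

\section{Conclusion}\label{s:conclusion}

The least-squares bound of Belhadji, Bardenet and Chainais follows, with its optimal constant, from the normalization of the projection DPP, Parseval's identity and one exchange of integrals. The determinant used in this proof also accounts for their kernel interpolation and instance optimality bounds under the same design.

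\begin{thebibliography}{99}

\bibitem[Belhadji(2021)]{Bel21}
A.~Belhadji. An analysis of Ermakov--Zolotukhin quadrature using kernels. In \emph{Advances in Neural Information Processing Systems 34}, 2021. arXiv:2309.01200.

\bibitem[Belhadji et~al.(2020)]{BBC20}
A.~Belhadji, R.~Bardenet, and P.~Chainais. Kernel interpolation with continuous volume sampling. In \emph{Proceedings of the 37th International Conference on Machine Learning}, 2020.

\bibitem[Belhadji et~al.(2023)]{BBC23}
A.~Belhadji, R.~Bardenet, and P.~Chainais. Signal reconstruction using determinantal sampling. arXiv:2310.09437, 2023. Statements are numbered as in the revised version.

\bibitem[Cohen and Migliorati(2017)]{CoMi17}
A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. \emph{SMAI Journal of Computational Mathematics}, 3:181--203, 2017.

\bibitem[Derezi\'nski and Warmuth(2017)]{DeWa17}
M.~Derezi\'nski and M.~K. Warmuth. Unbiased estimates for linear regression via volume sampling. In \emph{Advances in Neural Information Processing Systems 30}, 2017. arXiv:1705.06908.

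\bibitem[Deshpande et~al.(2006)]{DRVW06}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2:225--247, 2006.

\bibitem[Epperly(2025)]{Epp25}
E.~N. Epperly. Adaptive randomized pivoting and volume sampling. arXiv:2510.02513, 2025.

\bibitem[Ermakov and Zolotukhin(1960)]{ErZo60}
S.~M. Ermakov and V.~G. Zolotukhin. Polynomial approximations and the Monte-Carlo method. \emph{Theory of Probability and its Applications}, 5(4):428--431, 1960.

\bibitem[Gautier et~al.(2019)]{GBV19}
G.~Gautier, R.~Bardenet, and M.~Valko. On two ways to use determinantal point processes for Monte Carlo integration. In \emph{Advances in Neural Information Processing Systems 32}, 2019. arXiv:2604.19698.

\bibitem[Hough et~al.(2006)]{HKPV06}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag. Determinantal processes and independence. \emph{Probability Surveys}, 3:206--229, 2006.

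\bibitem[Macchi(1975)]{Mac75}
O.~Macchi. The coincidence approach to stochastic point processes. \emph{Advances in Applied Probability}, 7:83--122, 1975.

\bibitem[Steinwart and Scovel(2012)]{StSc12}
I.~Steinwart and C.~Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. \emph{Constructive Approximation}, 35:363--417, 2012.

\end{thebibliography}
\end{document}
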